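# The Price of Polynomial Time in Learning Sparse Pareto Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse cover of a Pareto front approximates every operating point within $\epsilon_0$, while its members stay $\epsilon_0/2-\epsilon$ apart. It is easy to compute from the true means, but the known bound for learning it from bandit feedback on $K$ points grows like $K/\epsilon^2$. We ask whether this cost disappears when some cover meets both requirements with margin $\gamma$. With unlimited computation it does: for any fixed number $D\ge3$ of objectives and error probability $\delta$, the sample complexity is $\Theta(K\gamma^{-2}\log(K/\delta))$. For polynomial time learners and $D\ge4$, the same formula holds with $\gamma$ replaced by $\max\{2\epsilon/3,\,2\gamma-\epsilon_0\}$, unless NP = RP. Thus margins up to $\epsilon_0/2$ are useless to efficient learners, whose loss can be an arbitrarily large power of $K$. Such a loss already occurs with three objectives, but not with two.

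## 1 INTRODUCTION

The Pareto front of a multi-objective problem is often too large to inspect, and one would rather see representatives that differ noticeably from each other. Auer et al. (2016) studied how to find them when the $K$ operating points can only be sampled. Their *sparse cover* approximates every point within $\epsilon_0$ and has pairwise distances at least $\epsilon_0/2-\epsilon$. The factor $1/2$ is forced by the asymmetry of the distance, and the slack $\epsilon$ absorbs estimation errors. Their algorithm decides for every pair of near-optimal points whether the pair is close, which takes up to $O(K\epsilon^{-2}\log(KD/(\delta\epsilon)))$ samples. They give no lower bound for this task, and we know of no later one.

Subsequent work has concentrated on other targets. Kone et al. (2023) treat covers without a separation requirement. Crépon et al. (2024) and Kone et al. (2025) identify the exact front with asymptotically optimal sample complexity. Xue et al. (2026) select a prescribed number of representatives, which is intractable even for known means. The general algorithm of Degenne and Koolen (2019) for problems with several correct answers is optimal as $\delta\to0$. It looks for the answer that is easiest to confirm, which here means optimizing over $2^K$ sets. Computational barriers to sample-efficient learning are known for specially constructed classes of reward functions (Brukhim et al., 2025) and for reinforcement learning with function approximation (Kane et al., 2022). Our points are listed explicitly and sampled independently.

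For known means, sparse covers correspond to the quasi-kernels of Chvátal and Lovász (1974). Bazgan et al. (2017) study them in multiplicative form and show that the factor $1/2$ is needed from three objectives on. Closest to our threshold is the work of Balcan et al. (2016), who show that asymmetric $k$-center becomes tractable exactly at perturbation resilience 2. Their result concerns a different objective and promise, and involves no sampling.

An instance usually has many sparse covers, so deciding all close pairs may be wasteful. If one cover satisfies both requirements with margin $\gamma$, then estimates of accuracy about $\gamma$ confirm it, however small $\epsilon$ is. *Can a learner exploit such a cover without knowing it in advance?* Table 1 gives the answer in terms of

$$h(\gamma)=\max\{2\epsilon/3,\ 2\gamma-\epsilon_0\}.$$

Table 1: Sample complexity for margin $\gamma$ and fixed $D$, with $L=\log(K/\delta)$ and any $\eta>0$. Lower bounds in the last column assume NP ≠ RP.

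| | any learner | polynomial time learner |
|---|---|---|
| $D\le2$ | $O(KL/\epsilon_0^2)$ | $O(KL/\epsilon_0^2)$ |
| $D=3$ | $\Theta(KL/\gamma^2)$ | $O(KL/h(\gamma)^2)$; more than $K^{1-\eta}L/\epsilon^2$ if $\gamma\le\epsilon_0/2-3\epsilon$ |
| $D\ge4$ | $\Theta(KL/\gamma^2)$ | $\Theta(KL/h(\gamma)^2)$ |

For example, let $D=4$, $\epsilon_0=1$, $\epsilon=K^{-10}$, and let $\delta$ be constant. At margin $0.49$, order $K\log K$ samples suffice, but an efficient learner needs order $K^{21}\log K$. At margin $0.51$, order $K\log K$ suffices for an efficient learner too.

Sections 2 and 3 define the margin and the setting. Section 4 presents a learner that adapts to an unknown margin, and Section 5 analyzes it. Section 6 proves the lower bound for arbitrary learners, and Section 7 those for efficient learners.

## 2 PRELIMINARIES

The operating points $i=1,\dots,K$ have mean vectors $\boldsymbol y_i\in\mathbb R^D$. Following Auer et al. (2016), let

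$$M(i,j)=\max\{0,\ \max_d\,(y_i^d-y_j^d)\}.$$

This distance is asymmetric and obeys the triangle inequality. We also apply it directly to vectors. We say that $j$ *covers $i$ within* $\rho$ if $M(i,j)\le\rho$.

Throughout, $0<\epsilon_0\le1$ and $0<\epsilon\le\epsilon_0/4$. We put

$$b=\frac{\epsilon_0}2-\epsilon,\qquad \gamma_0=\frac{2\epsilon}3,\qquad t_0=\frac{\epsilon_0+b}3,\qquad \gamma_1=\epsilon_0-t_0=\frac{\epsilon_0}2+\frac\epsilon3 .$$

Then

$$t_0=b+\gamma_0,\qquad 2t_0=\epsilon_0-\gamma_0. \tag{1}$$

We have $h(\gamma)=\gamma_0$ for $\gamma\le\gamma_1$, and $h(\gamma)=2\gamma-\epsilon_0$ for $\gamma\ge\gamma_1$.

**Definition 1.** *For a nonempty set $P$ of points let*

$$\operatorname{rad}(P)=\max_i\min_{j\in P}M(i,j),\qquad \operatorname{sep}(P)=\min_{i\ne j\in P}M(i,j),$$

*where $\operatorname{sep}(P)=\infty$ for a singleton. The* margin *of $P$ is*

$$\mu(P)=\min\{\epsilon_0-\operatorname{rad}(P),\ \operatorname{sep}(P)-b\},$$

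*and the margin of the instance is $\mu^*=\max_P\mu(P)$.*

Clearly $\mu^*\le\epsilon_0$, and Lemma 5 below gives $\mu^*\ge\gamma_0$. We therefore consider $\gamma\in[\gamma_0,\epsilon_0]$.

## 3 SETTING AND SPARSE COVERS

A learner repeatedly chooses a point $i$ and receives an independent random vector with mean $\boldsymbol y_i$ and 1-subgaussian noise in each coordinate. Its output $P$ is *valid* if it meets Success Condition 2 of Auer et al. (2016):

- (a) Every Pareto optimal point is covered within $\epsilon_0$ by a point of $P$.
- (b) No point of $P$ is exceeded in all objectives by more than $\epsilon_0$ by another point.
- (c) $\operatorname{sep}(P)\ge b$.

**Lemma 2.** *$P$ is valid if and only if $\mu(P)\ge0$. Changing each $y_i^d$ by at most $\beta$ changes each $\mu(P)$ by at most $2\beta$.*

*Proof.* Every point is covered within 0 by a Pareto optimal point. Hence (a) is equivalent to $\operatorname{rad}(P)\le\epsilon_0$, and it remains to derive (b) from $\mu(P)\ge0$. Suppose $k$ exceeds $i\in P$ by more than $\epsilon_0$ in all objectives. A point $j\in P$ covering $k$ within $\epsilon_0$ is then strictly better than $i$ in all objectives. So $j\ne i$ and $M(i,j)=0<b$, a contradiction. The second claim holds because each $M(i,j)$ changes by at most $2\beta$. □

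**Definition 3.** *A* learner for margin $\gamma$ *is given $K,D,\epsilon_0,\epsilon,\gamma,\delta$. On every instance with $\mu^*\ge\gamma$, it outputs a valid set with probability at least $1-\delta$. It has* sample complexity at most $N$ *if on each such instance it stops within $N$ samples with probability at least $1/2$. It is* efficient *if its running time is polynomial in $K$, $D$, the bit length of the parameters, and the number of samples drawn.*

This weak notion of sample complexity strengthens the lower bounds, which also apply to the expected number of samples by Markov's inequality. The matching upper bounds hold with certainty.

An efficient learner accesses samples through their binary digits. We ignore rounding in the upper bounds, where it only affects constants. All lower bounds use standard Gaussian noise. They extend to more objectives by appending zeros to the means.

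**Example 1.** *The* triangle of scale $t$ *consists of $t(0,1,2)$, $t(1,2,0)$ and $t(2,0,1)$. The distances are $t$ in one cyclic direction and $2t$ in the other. For $w\in[\gamma_0,\epsilon_0]$ consider the scales*

$$t^-=\max\{0,\,t_0-2w\},\qquad t^+=t_0+w .$$

*By (1), $t^-<b$ and $2t^+>\epsilon_0$. So at scale $t^-$ a valid set contains at most one of the three points, while at scale $t^+$ none of them covers both others within $\epsilon_0$. All coordinates lie in $[0,3\epsilon_0]$. The squared Euclidean distances between corresponding points of the two versions sum to at most $15(3w)^2=135w^2$.*

## 4 ALGORITHM

Algorithm 1 works on given vectors and tries two constructions. Step 1 is the procedure of Chvátal and Lovász (1974). Step 2 restricts attention to points around which the distance is nearly symmetric. These are a two-radius version of the center capturing vertices of Panigrahy and Vishwanathan (1998), also used by Balcan et al. (2016).

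---

**Algorithm 1** for finding a cover with large margin

**Input:** vectors $\boldsymbol y_1,\dots,\boldsymbol y_K$.

1. For $t=t_0$ and for $t=(\epsilon_0+b)/2$:
   - Scan the points by decreasing coordinate sum. Keep $i$ if $M(i,j)>t$ for all $j$ kept earlier in this scan.
   - Scan the kept points in reverse order with the same rule. The result is a candidate.
2. For each $g>\gamma_1$ among the numbers $\epsilon_0-M(i,j)$ and $M(i,j)-b$:
   - Let $\rho=\epsilon_0-g$ and $s=b+g-\rho$.
   - Let $A=\{a\mid \forall x:\ M(a,x)<s\Rightarrow M(x,a)\le\rho\}$.
   - If $A\neq\emptyset$, take as a candidate an inclusion-maximal $Q\subseteq A$ with $\operatorname{sep}(Q)\ge s$.

**Output:** a candidate of largest margin.

---

Algorithm 2 applies this to the empirical means. We write $\hat\mu$ for margins computed from them.

---

**Algorithm 2** for learning a sparse cover

For $k=1,2,\dots$, with $\beta_k=2^{-k}\epsilon_0$:

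1. Sample each point until it has $\lceil2\beta_k^{-2}\log(4KDk^2/\delta)\rceil$ samples.
2. Let $P$ be the output of Algorithm 1 on the empirical means.
3. If $\hat\mu(P)\ge2\beta_k$, output $P$ and stop.

---

Algorithm 2 is efficient. Its *exhaustive variant* instead maximizes $\hat\mu$ over all sets in Step 2.

**Theorem 4.** *Let $w=h(\mu^*)$. With probability at least $1-\delta$, Algorithm 2 outputs a valid set after at most*

$$K\left\lceil\frac{288}{w^2}\log\frac{4KD\log_2^2(12\epsilon_0/w)}{\delta}\right\rceil$$

*samples. The same holds with $w=\epsilon_0/4$ if $D\le2$, and with $w=\mu^*$ for the exhaustive variant.*

*If a bound $\gamma\le\mu^*$ is given and $w$ is computed from $\gamma$ in place of $\mu^*$, then a single round of $K\lceil72w^{-2}\log(2KD/\delta)\rceil$ samples suffices.*

## 5 ANALYSIS OF THE ALGORITHM

**Lemma 5.** *Step 1 of Algorithm 1 yields a candidate of margin at least $\gamma_0$. For $D\le2$ it yields one of margin at least $\epsilon_0/4$.*

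*Proof.* Let $i$ and $j$ survive both scans, with $i$ before $j$ in the first. The first scan gives $M(j,i)>t$ and the second gives $M(i,j)>t$. Each scan adds at most $t$ to the radius. For $t=t_0$ the margin is therefore at least $\gamma_0$, by (1).

For $D\le2$, if $i$ has at least the coordinate sum of $j$, then $M(i,j)\ge M(j,i)$. Hence the second scan removes nothing, and the radius is at most $t$. For $t=(\epsilon_0+b)/2$ the margin is at least $(\epsilon_0-b)/2\ge\epsilon_0/4$. □

**Lemma 6.** *The output of Algorithm 1 has margin at least $h(\mu^*)$.*

*Proof.* By Lemma 5 we may assume $\mu^*>\gamma_1$. Then Step 2 tries $g=\mu^*$, and $g>\gamma_1$ is equivalent to $s>\rho$. Let $S$ have margin $g$, so that $\operatorname{rad}(S)\le\rho$ and $\operatorname{sep}(S)\ge s+\rho$.

First, $S\subseteq A$. Indeed, let $c\in S$ and $M(c,x)<s$. Some $c'\in S$ has $M(x,c')\le\rho$. Then $M(c,c')<s+\rho$, so $c'=c$.

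Next, $Q$ covers each $c\in S$ within $\rho$. This is clear if $c\in Q$. Otherwise maximality gives $q\in Q$ with $M(q,c)<s$ or $M(c,q)<s$. In the second case $M(q,c)\le\rho<s$, since $c\in A$. So $M(q,c)<s$ in both cases, and $q\in A$ gives $M(c,q)\le\rho$.

Thus $\operatorname{rad}(Q)\le2\rho$ and $\operatorname{sep}(Q)\ge s$. Both $\epsilon_0-2\rho$ and $s-b$ equal $2g-\epsilon_0$. □

*Proof of Theorem 4.* Suppose all empirical means are accurate to within $\beta$. By Lemma 2, the empirical instance has margin at least $\mu^*-2\beta$. Since $h$ is nondecreasing and 2-Lipschitz, Lemmas 5 and 6 give, in all three cases of the theorem,

$$\hat\mu(P)\ge w-4\beta. \tag{2}$$

By the subgaussian tail bound and a union bound, with probability at least $1-\delta$ every round $k$ has accuracy $\beta_k$. Then any output is valid by Lemma 2. By (2), the algorithm stops at the latest in the first round with $\beta_k\le w/6$. In that round $\beta_k>w/12$, which gives the bound.

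The single round has accuracy $\beta=w/6$ with probability at least $1-\delta$, and then $\mu(P)\ge w-6\beta=0$. □

## 6 LOWER BOUND FOR ARBITRARY LEARNERS

From now on $\delta\le1/16$.

**Theorem 7.** *For $D\ge3$ and $K$ above an absolute constant, every learner for margin $\gamma$ has sample complexity $\Omega(K\gamma^{-2}\log(K/\delta))$.*

All our lower bounds hide many independent bits in small perturbations of the means. The learner must either determine many of them or find an output whose validity hardly depends on them.

**Definition 8.** *A* family of width $u$ *has $m$ disjoint groups of points, called* gadgets. *Each gadget $G$ has two versions, selected by a bit $s_G$, with*

$$\sum_{i\in G}\|\boldsymbol y_i(0)-\boldsymbol y_i(1)\|_2^2\le u^2 .$$

*Each gadget has a* scope, *consisting of itself and at most three other gadgets, and lies in at most four scopes. A set $P$* exposes *$G$ if some values of the bits in the scope of $G$ make $P$ invalid, whatever the other bits are.*

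**Lemma 9.** *Let $\theta\in(0,1]$, and let $m$ exceed a constant depending only on $\theta$. Suppose a learner outputs a valid set with probability at least $1-\delta$ on every instance of a family of width $u$. Draw the bits uniformly at random. Then the probability that the learner stops within*

$$N_0=\frac{\theta m}{256u^2}\log\frac m\delta$$

*samples and exposes at least $\theta m$ gadgets is at most $1/4$.*

*Proof.* The likelihood of the transcript is a product over gadgets. Hence the bits are independent given the transcript. Let $\pi_G$ be the posterior of $s_G$ when the learner stops. Put

$$\lambda=\Big(\frac{512\,\delta}{\theta m}\Big)^{1/4},\qquad n=\Big\lfloor\frac{\log(1/\lambda)}{2u^2}\Big\rfloor,$$

and call $s_G$ *known* if $\min_v\pi_G(v)\le\lambda$. For large $m$ we have $\lambda^{1/4}\le\theta/512$ and $\log(1/\lambda)\ge\frac18\log(m/\delta)$.

We first show that few bits become known. Fix $G$ and $v$. Let $E$ be the event that the learner stops with at most $n$ samples from $G$ and with $\pi_G(v)\le\lambda$. Then $\Pr(E,\,s_G=v)\le\lambda$, so $\Pr(E\mid s_G=v)\le2\lambda$.

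Among the samples of $G$, the event $E$ depends only on the first $n$ of each point. Given $s_G=v$, the likelihood ratio of these samples has second moment at most $e^{nu^2}\le\lambda^{-1/2}$. The Cauchy–Schwarz inequality gives $\Pr(E\mid s_G\ne v)\le\sqrt2\,\lambda^{1/4}$. Hence $\Pr(E)\le2\lambda^{1/4}$.

Sum over $G$ and $v$ and apply Markov's inequality. Except with probability $64\lambda^{1/4}/\theta\le1/8$, at most $\theta m/16$ gadgets have a known bit and at most $n$ samples. Within $N_0$ samples, at most $\theta m/16$ gadgets receive more than $n$. So the probability of stopping within $N_0$ samples with more than $\theta m/8$ known bits is at most $1/8$.

Now let $F$ be the event that the learner stops with at most $\theta m/8$ known bits and at least $\theta m$ exposed gadgets. On $F$, at least $\theta m/2$ exposed gadgets have no known bit in their scope. Each scope meets at most 16 scopes, so at least $\theta m/32$ of these gadgets have pairwise disjoint scopes. Given the transcript, these scopes take their invalidating values independently, each with probability at least $\lambda^4$. The posterior probability of an invalid output is therefore at least

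$$1-e^{-\theta m\lambda^4/32}=1-e^{-16\delta}\ge8\delta .$$

The total error probability is at most $\delta$, so $\Pr(F)\le1/8$. □

*Proof of Theorem 7.* Take $m=\lfloor K/3\rfloor$ triangles from Example 1 with $w=\gamma$, and up to two single points at the origin. Translate the $l$-th of these pieces by $5l\epsilon_0(1,-1,0)$, so that distances between pieces are at least $2\epsilon_0$. Each triangle is a gadget whose bit selects its scale and whose scope is itself.

Choose one point from each triangle of scale $t^-$, together with all points of the other pieces. This set has radius at most $2t^-\le\epsilon_0-\gamma$ and separation at least $b+\gamma$. So all instances have $\mu^*\ge\gamma$.

Every set exposes every triangle: two or more of its points fail at scale $t^-$, and at most one fails at scale $t^+$. Lemma 9 with $\theta=1$ and $u^2=135\gamma^2$ finishes the proof. □

## 7 LOWER BOUNDS FOR EFFICIENT LEARNERS

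In this section $D$ is fixed. The parameters $\epsilon_0,\epsilon,\gamma,\delta$ are rational numbers that may depend on $K$ and are computable in time polynomial in $K$. We assume that $1/\epsilon$ is bounded by some polynomial in $K$.

**Theorem 10.** *Assume NP ≠ RP. No efficient learner for margin $\gamma$ has, for all large $K$, sample complexity at most*

- *(a) $cK\,h(\gamma)^{-2}\log(K/\delta)$, if $D\ge4$, where $c>0$ is an absolute constant;*
- *(b) $K^{1-\eta}\epsilon^{-2}\log(K/\delta)$, if $D\ge3$ and $\gamma\le\epsilon_0/2-3\epsilon$, where $\eta>0$ is any constant.*

Both proofs simulate the learner with a polynomial bound on samples and time. The polynomially many digits of Gaussian samples that it reads can be generated in polynomial time, with exponentially small error in total variation. The constructions adapt Chvátal's (1973) encoding of variables by 2-cycles and clauses by directed triangles.

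### 7.1 Four Objectives

A *layout* consists of *sites* in $\mathbb Z^2$ and of horizontal and vertical *segments* of positive length with integer endpoints, subject to three rules:

- No segment contains another.
- Each segment contains at most three sites.
- Each site lies on at most one horizontal and two vertical segments.

An *orientation* declares each site horizontal or vertical. A segment is *served* if it contains a site of its own direction.

**Lemma 11.** *There is $\theta_1>0$ such that, for layouts with $n$ sites and segments in total, it is NP-hard to distinguish whether some orientation serves all segments or every orientation leaves at least $\theta_1n$ unserved.*

*Proof.* Consider formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\theta_0>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\theta_0$ of the clauses (Feige, 1998).

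*Construction.* For every variable $x$ add the clause $x\vee\neg x$, and call all clauses so far *main*. Number the seven occurrences of $x$ so that exactly the first $k$ are positive, where $1\le k\le6$. Replace them by new variables $x_1,\dots,x_7$. Add the *links* $C_l=\neg x_l\vee x_{l+1}$, with indices modulo 7.

Give each new variable its own column and each clause its own row, with all main clauses below all links. Order the links of $x$ so that their heights decrease along $C_0,\dots,C_k$ and increase along $C_k,\dots,C_7=C_0$. Put a site at each occurrence. From bottom to top, the signs in column $x_l$ are $+,-,+$ for $l\le k$ and $-,+,-$ for $l>k$.

In each row, one horizontal segment spans all sites. In each column, two vertical segments join the middle site to the outer ones. This is a layout. With $v$ original variables, there are $5v/3$ original clauses and $n\le45v$.

*Satisfiable formulas.* Given a satisfying assignment, make a site horizontal exactly if its literal is true. This serves all rows. It also serves each vertical segment, since its ends are opposite literals.

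*The converse.* Take any orientation. Set each $x_l$ so that the middle literal of its column is true exactly if the middle site is horizontal. If both segments of the column are served, then every horizontal site in it is a true literal.

Call $x$ *spoiled* if an unserved segment contains a site of one of its seven columns. If $x$ is not spoiled, then all its links hold, so its copies agree and define a value for $x$. An original clause without spoiled variables is then satisfied. Each unserved segment spoils at most three variables and so accounts for at most 15 original clauses. The lemma follows with $\theta_1=\theta_0/405$. □

We now turn a layout into a family. A learner for a margin below $\gamma_1$ is also one for margin $\gamma_1$, and $h$ has the same value at both. So we may assume $\gamma\ge\gamma_1$. Put

$$\rho=\epsilon_0-\gamma\le t_0,\qquad h=h(\gamma)=\epsilon_0-2\rho\in[\gamma_0,\epsilon_0].$$

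To a site or segment $B=[i,i']\times[j,j']$ assign the vector $\boldsymbol z(B)=7\epsilon_0\,(i,-i',j,-j')$. For a direction $o$, let $\bar o$ be the other direction. Let $d(o)=1$ if $o$ is vertical and $d(o)=3$ if $o$ is horizontal. If a site $p$ lies on a segment $\sigma$ of direction $o$, then $\boldsymbol z(\sigma)\le\boldsymbol z(p)$, with equality in objective $d(o)$.

Each operating point belongs to some $B$, and its mean is $\boldsymbol z(B)$ plus an offset. There are two kinds of gadgets.

- **A gadget $(p,o)$ for each site $p$ and direction $o$.** It has two points. The *upper twin* has offset $4\epsilon_0-\rho$ in objective $d(\bar o)$ and $4\epsilon_0$ in the others. The *lower twin* is smaller by $2h$ in all four objectives. The bit decides which point is which. The scope consists of $(p,o)$ and $(p,\bar o)$.
- **A gadget for each segment $\sigma$, of direction $o$.** It has three points, with offset $4\epsilon_0+\rho$ in objective $d(o)$. In the other three objectives their offsets form the triangle of Example 1 with $w=h$, and the bit selects the scale. The scope consists of $\sigma$ and the gadgets $(p,\bar o)$ with $p\in\sigma$.

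This is a family with $u^2=135h^2$, $m\le2n$ and $K\le3m$. All offsets lie in $[0,5\epsilon_0]$. Triangle offsets are at most $3\epsilon_0$, and upper twin offsets are at least $3\epsilon_0$. For all values of the bits we obtain the following.

- **(F1)** If $x$ belongs to $B$ and $x'$ belongs to $B'\not\subseteq B$, then $M(x,x')\ge2\epsilon_0$. Indeed, $\boldsymbol z(B)$ exceeds $\boldsymbol z(B')$ by at least $7\epsilon_0$ in some objective.
- **(F2)** The upper twin of $(p,o)$ covers within $\rho$ all four points of $p$, and all points of segments of direction $o$ through $p$.
- **(F3)** The distance from the lower twin of $(p,o)$ to the upper twin of $(p,\bar o)$ is $\max\{0,\rho-2h\}$, which is less than $b$ by (1).
- **(F4)** The distance from a point of a segment of direction $o$ through $p$ to the lower twin of $(p,\bar o)$ is at least $2\rho+2h>\epsilon_0$, as objective $d(o)$ shows.

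Given a set $P$, orient $p$ horizontally if $P$ meets $(p,\text{horizontal})$, and vertically otherwise.

**Lemma 12.** *(a) If some orientation serves all segments, then every instance of the family has $\mu^*\ge\gamma$.*

*(b) If $P$ exposes $k$ gadgets, then its orientation leaves at most $3k$ segments unserved.*

*Proof.* (a) For each site take the upper twin of its direction. By (F2) the radius is at most $\rho=\epsilon_0-\gamma$. By (F1) the separation is at least $2\epsilon_0\ge b+\gamma$.

(b) If $P$ meets both gadgets of a site, then these are exposed by (F3). Such a site lies on at most three segments. It therefore suffices to show that an unserved segment $\sigma$ containing no such site is itself exposed.

Let $o$ be the direction of $\sigma$. Then $P$ meets no gadget $(p,o)$ with $p\in\sigma$. If $P$ contains both twins of some gadget, it has separation 0 and is always invalid. If $P$ contains two points of $\sigma$, it is invalid at scale $t^-$.

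Otherwise choose scale $t^+$, and choose the bits of the gadgets $(p,\bar o)$, $p\in\sigma$, so that $P$ contains only lower twins from them. By Example 1, some point of $\sigma$ is not covered within $\epsilon_0$ by the points of $P$ in $\sigma$. By (F4) and (F1), no other point of $P$ covers it either. □

*Proof of Theorem 10(a).* Suppose such a learner exists. Given a layout, draw the bits uniformly and simulate the learner up to its sample bound. Accept if it outputs a set whose orientation leaves fewer than $\theta_1n$ segments unserved. Negative instances of Lemma 11 are never accepted.

For a large positive instance, Lemma 12(a) shows that the learner's guarantees hold throughout the family. Apply Lemma 9 with $\theta=\theta_1/6$. Since $K\le3m$, the sample bound is at most $N_0$ when $c$ is small enough. Hence, with probability at least $1/2-1/4$, the learner stops in time and exposes fewer than $\theta m$ gadgets. By Lemma 12(b), fewer than $3\theta m\le\theta_1n$ segments are then unserved, and we accept. This gives NP = RP. □

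**Remark 13.** *The function $h$ in Lemma 6 is exactly optimal for $D\ge4$. Delete the lower twins and give all triangles scale $t_0$. A set of margin above $h$ has separation above $t_0\ge\rho$ and radius below $2\rho$. It thus contains at most one point per site and per triangle, and it must serve every segment. So for $\gamma_1\le\gamma<\epsilon_0$ it is NP-hard to find a set of margin above $h(\gamma)$, given that $\mu^*\ge\gamma$.*

### 7.2 Three Objectives

Let $X\subset\mathbb Z^3$ be finite, with $M(x,x')\ge1$ for all distinct $x,x'\in X$. Draw an arc $x\to x'$ if $M(x,x')=1$. A *kernel* is a set $S\subseteq X$ that contains a point exactly if it contains none of its successors. Equivalently, $\operatorname{rad}(S)\le1$ and $\operatorname{sep}(S)\ge2$.

Fraenkel (1981) showed that deciding the existence of a kernel is NP-complete for planar digraphs. We need this for digraphs realized by $M$ in three dimensions, and begin by embedding a directed grid. Let $\boldsymbol e=(2,-1,-1)$ and

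$$\varphi(p,q)=\begin{cases}p\,\boldsymbol e+q\,(1,-3,1)&\text{if }q\ge0,\\ p\,\boldsymbol e+|q|\,(1,1,-3)&\text{if }q<0.\end{cases}$$

**Lemma 14.** *For distinct $a,a'\in\mathbb Z^2$ we have $M(\varphi(a),\varphi(a'))\ge\frac12\|a-a'\|_\infty$. This distance is 1 exactly if $a'$ is the right neighbor of $a$, or a vertical neighbor closer to the axis $q=0$.*

*Proof.* Write $a=(p,q)$, $a'=(p+i,q')$ and $\boldsymbol v=\varphi(a)-\varphi(a')$, and abbreviate the distance by $M$. Reflection in the axis swaps the last two objectives, so two cases suffice.

If $q,q'\ge0$, put $j=q-q'$. Then $\boldsymbol v=(j-2i,\ i-3j,\ i+j)$. From $v^1+2v^3=3j$ and $v^1+2v^2=-5j$ we get $-3M/5\le j\le M$. Also $(j-M)/2\le i\le M-j$. Hence $|i|,|j|\le2M$. For $M=1$ the only possibilities are $(i,j)=(1,0)$ and $(0,1)$, and both give distance 1.

If $q\ge1$ and $q'=-k\le-1$, then $\boldsymbol v=(q-k-2i,\ i-3q-k,\ i+q+3k)$. Now $v^1+2v^3=3q+5k$ gives $M\ge q+k\ge2$. The first and third coordinates then give $|i|\le M$. □

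**Lemma 15.** *It is NP-hard to decide whether a set $X$ as above, with polynomially bounded coordinates, has a kernel.*

*Proof.* We reduce from planar monotone rectilinear 3-SAT, which is NP-complete (de Berg and Khosravi, 2012). An instance comes with a drawing without crossings. The variables are disjoint segments of the horizontal axis. Each clause is a horizontal *bar*, joined to its at most three variables by vertical *legs*. Clauses above the axis have only positive literals, and clauses below have only negative ones.

*The points.* We may assume that bars end at their outermost legs and that all coordinates are polynomially bounded multiples of 100. Extend each variable segment by 20 to the right and each bar by 21 to the left. Move the bars below the axis down by one unit, lengthening their legs.

Let $X$ contain the images under $\varphi$ of all integer points of the drawing, together with two kinds of extra points:

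- $z'=z+(1,-1,-1)$, where $z$ is the image of the right end of a variable segment;
- $c'=c+(-1,2,-1)$, where $c$ is the image of the second point from the left of a bar.

*The arcs.* By Lemma 14, the arcs among grid points run to the right along horizontal segments and towards the axis along legs. For the extra points we have

$$(z-k\boldsymbol e)-z'=(-2k-1,\ k+1,\ k+1),\qquad (c+k\boldsymbol e)-c'=(2k+1,\ -k-2,\ 1-k),$$

where $k\ge0$ and $k\ge-1$, respectively. So on their own segments they create exactly the cycles $z\to z'\to z$ and $c-\boldsymbol e\to c\to c'\to c-\boldsymbol e$, and no zero distances.

All other grid points of the drawing are at grid distance at least 20 from the preimage of $z$ or $c$. An extra point differs from its anchor by at most 2 in each coordinate. By Lemma 14, all remaining distances involving extra points are thus at least $10-4$.

*The kernels.* The 2-cycles have no outgoing arcs, the triangles have no incoming arcs, and the rest is acyclic. A kernel contains exactly one of $z,z'$ for each variable, and any such choice determines membership everywhere outside the triangles. Call the variable true if $z\notin S$.

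Membership alternates along variable segments and legs. By the chosen parities, the leg point adjacent to a bar is in $S$ exactly if its literal is true. The legs of a bar are at even distances from each other. Working from right to left, the bar point at the leftmost leg is in $S$ exactly if all literals of the clause are false. The point $c+\boldsymbol e$ lies 19 steps before it, so $c+\boldsymbol e\in S$ exactly if the clause is satisfied.

The only arc leaving the triangle is $c\to c+\boldsymbol e$. If $c+\boldsymbol e\in S$, then choosing $c-\boldsymbol e$ completes the kernel on this triangle. Otherwise membership would have to alternate around an odd cycle. Hence a kernel exists exactly if the formula is satisfiable. □

*Proof of Theorem 10(b).* Given $X$, let $n=|X|$ and $W=\sum_{x\in X}\|x\|_2^2$. Take $m=(2048\,nW)^{\lceil1/\eta\rceil}$ copies of $X$, so that $K=mn$. Each copy is a gadget whose scope is itself. Its bit scales it by $t^-=t_0-2\gamma_0>0$ or by $t^+=t_0+\gamma_0$. Translate the copies by multiples of $(1,-1,0)$ so that distances between them always exceed $2\epsilon_0$. This family has $u^2=9\gamma_0^2W=4\epsilon^2W$.

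If $X$ has a kernel, then taking it in each copy gives margin at least

$$\min\{\epsilon_0-t^+,\ 2t^--b\}=\epsilon_0/2-7\epsilon/3\ge\gamma .$$

If the restriction of a set $P$ to a copy is not a kernel, then that copy is exposed. Indeed, an arc inside $P$ fails at scale $t^-<b$. A point outside $P$ without a successor in $P$ fails at scale $t^+$, since $2t^+>\epsilon_0$.

Since $K^\eta\ge2048\,nW$ and $K\le m^2$, the sample bound in (b) is at most the number $N_0$ of Lemma 9 with $\theta=1$. So if $X$ has a kernel, then with probability at least $1/4$ the simulated learner stops in time and leaves some copy unexposed. Its output on that copy is a kernel, which can be checked in polynomial time. By Lemma 15, NP = RP. □

**Remark 16.** *For $D=3$, Theorems 4 and 10(b) locate the threshold at $\epsilon_0/2$ as $\epsilon/\epsilon_0\to0$. We have not determined whether the factor $K^{-\eta}$ can be removed, nor the exact rate close to the threshold. For fixed $D\ge4$, the bounds match up to constants for all margins.*
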